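# A Short Proof of the Sample Complexity of Shadow Quantum Process Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical shadows allow all few-qubit reductions of a quantum channel to be learned from one set of randomized measurements. Levy, Luo and Clark [arXiv:2110.02965] bounded the number of measurements required, using results that rest on Clifford 3-designs, median of means and the matrix Bernstein inequality. We give a self-contained proof of about one page that uses none of these tools. Each Pauli coefficient is estimated separately through an inverse hyperbolic sine, and one application of Jensen's inequality bounds the error of the whole matrix. The same argument covers Pauli and global Clifford measurements, in both Frobenius and trace norm, and improves every bound of the original theorem. It also proves the companion theorem on overlaps.

## I. Introduction

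A quantum device has to be characterized before its output can be trusted. Quantum process tomography [1] describes the device completely, at a cost exponential in the number of qubits. Often it is enough to know how the device acts on small groups of qubits, and this is much cheaper to learn.

For states, classical shadows [2] give access to such partial information. Levy, Luo and Clark [3] extended the method to channels under the name ShadowQPT, concurrently with Ref. [4]. Their main theorem bounds the cost of learning all reduced $k$-qubit Choi matrices, and it has since been used to learn global channels from local data [5]. Its Frobenius norm bounds are deduced from the main theorem of Ref. [2], which uses median of means and the 3-design property of the Clifford group [6]. Its trace norm bound is deduced from a lemma of Ref. [7], which uses the matrix Bernstein inequality. Related bounds for states have been obtained from McDiarmid's inequality [8, 9], a vector Bernstein inequality [10], and counts of how often each Pauli operator is measured [11, 12].

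In this work, we prove the whole theorem from two facts of calculus:

$$
e^{\pm\operatorname{arsinh}x}=\sqrt{1+x^2}\pm x\le 1\pm x+\tfrac12x^2\qquad(x\in\mathbb R),
\tag{1}
$$

$$
u\mapsto\cosh\sqrt u=\sum_{\ell\ge0}\frac{u^\ell}{(2\ell)!}\quad\text{is convex on }[0,\infty).
\tag{2}
$$

The first controls one Pauli coefficient. This step is Catoni's soft truncation argument [13], which Zambrano recently applied to scalar shadow estimates [14]. The second passes from one coefficient to the whole matrix with no loss, however the coefficients are correlated. It removes the need for any vector, matrix or martingale concentration inequality.

In Section II, we state the two theorems. In Section III, we define the estimator. In Section IV, we compare the argument with earlier proofs and credit its ingredients, and we conclude in Section V. Appendix A contains the complete proof of the main theorem. Appendices B and C, which that proof does not use, treat overlaps and the ordinary sample mean.

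## II. Sample Complexity of ShadowQPT

An $n$-qubit channel $\mathcal E$ is described by its normalized Choi matrix

$$
\rho=(\mathrm{id}\otimes\mathcal E)(|\Phi\rangle\langle\Phi|),\qquad|\Phi\rangle=2^{-n/2}\sum_{x\in\{0,1\}^n}|x\rangle|x\rangle .
$$

This is a state on $2n$ qubits, of dimension $D=4^n$. A reduced $k$-qubit Choi matrix, for $1\le k\le n$, is the marginal $\rho_A$ on a set $A$ made of $k$ output qubits and their $k$ ancillas. We allow any family of $K$ sets of $2k$ qubits. The reduced processes correspond to $K=\binom nk$, and in all cases $K\le(2n)^{2k}$.

One measurement applies a random unitary $U$ to a fresh copy of $\rho$ and reads out a bitstring $b$ in the computational basis. In a *global Clifford* measurement, $U$ is uniform in the $2n$-qubit Clifford group. In a *Pauli-6* measurement, $U$ is a product of single-qubit Cliffords, chosen so that each qubit is measured in an independent, uniformly random basis $X$, $Y$ or $Z$. Uniformly random single-qubit Cliffords realize the same measurement. Logarithms are natural.

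**Theorem II.1 (reduced processes).** *Let $\epsilon,\delta\in(0,1)$ and $L=\log(2K/\delta)$. From $N$ measurements one can estimate all $K$ matrices $\rho_A$ so that, with probability at least $1-\delta$, every error is at most $\epsilon$, in each of the following cases:*

- *global Clifford measurements and Frobenius norm, with $N\ge 2\cdot4^k(4^n+1)\,L/\epsilon^2$;*
- *Pauli-6 measurements and Frobenius norm, with $N\ge 2\cdot25^k\,L/\epsilon^2$;*
- *Pauli-6 measurements and trace norm, with $N\ge 2\cdot100^k\,L/\epsilon^2$.*

This implies Theorem II.1 of Ref. [3], including the explicit constants given in its appendix. The table compares the sufficient values of $N\epsilon^2$. Since $K\le(2n)^{2k}$, the quantity $L$ is smaller than each logarithm in the middle column.

| Measurement and norm | Ref. [3] | Theorem II.1 |
|---|---|---|
| Global Clifford, Frobenius | $204\cdot4^{n+k}\log(2(8n)^{2k}/\delta)$ | $2\cdot4^k(4^n+1)L$ |
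| Pauli-6, Frobenius | $68\cdot36^k\log(2(8n)^{2k}/\delta)$ | $2\cdot25^kL$ |
| Pauli-6, trace | $\frac83\cdot144^k\log((24n)^{2k}/\delta)$ | $2\cdot100^kL$ |

The rates $25^k$ and $100^k$ are not new. With larger constants, they follow from Yu's analysis of state tomography [8] applied to $\rho$.

The second theorem of Ref. [3] concerns $M$ pairs of input and output states $(\rho_i^{\rm in},\sigma_i)$, represented by the observables $O_i=(\rho_i^{\rm in})^T\otimes\sigma_i$.

**Theorem II.2 (overlaps).** *Let $\epsilon,\delta\in(0,1)$, and let $O_1,\dots,O_M$ be Hermitian operators on $2n$ qubits. With probability at least $1-\delta$, all values $\operatorname{tr}(\rho O_i)$ can be estimated to within $\epsilon$ from*

$$
N\ge\frac{2S}{\epsilon^2}\log\frac{2M}{\delta}
$$

*measurements, where one may take*

- *$S=\max_i\|O_i-c_iI\|_{\rm shadow}^2$, for any real $c_i$ and any ensemble with an invertible measurement channel;*
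- *$S=\max_i4^{k_i}\|O_i\|_\infty^2$ for single-qubit Clifford measurements, if $O_i$ acts nontrivially on $k_i$ qubits;*
- *$S=3\max_i\operatorname{tr}(O_i^2)$ for global Clifford measurements.*

The measurement channel and shadow norm are recalled in Appendix B. The resulting prefactors are $2$, $2$ and $6$, where Ref. [3] states $68$. For pairs of pure states, $O_i$ is a rank-one projector, so $\operatorname{tr}(O_i^2)=\|O_i\|_\infty=1$.

## III. Post-processing Algorithm

A *string* is an element of $\{I,X,Y,Z\}^{\otimes2n}$. A Clifford unitary maps strings to strings, up to sign, under conjugation. We say that $U$ *hits* a string $P$ if $UPU^\dagger$ is diagonal, and we set

$$
p_P=\Pr[U\text{ hits }P],\qquad y_P=\langle b|UPU^\dagger|b\rangle,\qquad\alpha_P=\operatorname{tr}(\rho P).
$$

Let $\mathcal P_A$ be the set of the $16^k-1$ nonidentity strings supported in $A$. Regarding these as operators on $A$, we have $\rho_A=4^{-k}(I+\sum_{P\in\mathcal P_A}\alpha_PP)$.

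Given the values $y_P^{(1)},\dots,y_P^{(N)}$ from $N$ measurements, put $\tau=\sqrt{2L/N}$ and output

$$
\hat\alpha_P=\frac1{N\tau\sqrt{p_P}}\sum_{t=1}^N\operatorname{arsinh}\frac{\tau\,y_P^{(t)}}{\sqrt{p_P}},
\qquad
\hat\rho_A=4^{-k}\Big(I+\sum_{P\in\mathcal P_A}\hat\alpha_PP\Big).
\tag{3}
$$

Because $y_P\in\{0,\pm1\}$, the number $\hat\alpha_P$ is just the usual shadow average $\sum_ty_P^{(t)}/(Np_P)$ multiplied by the known factor $\operatorname{arsinh}(u)/u$, where $u=\tau/\sqrt{p_P}$. Appendix C shows that Theorem II.1 also holds without this factor, with $3$ in place of the prefactor $2$.

## IV. Comparison with Earlier Proofs

Apart from the proof in Ref. [3], we know of three routes to all or part of Theorem II.1.

*Bounded differences.* Yu [8] is closest in conclusion, with $N=32\cdot100^kL/\epsilon^2$ for the trace norm. His proof computes the mean squared error, bounds the effect of changing one sample, and applies McDiarmid's inequality. A separate binomial tail estimate then passes from fixed to random settings. It treats Pauli measurements only. For global Cliffords, one reduced snapshot can have squared Frobenius norm of order $16^n$, so a bound based on the range of a sample gives $16^n$ instead of $4^{n+k}$.

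*Vector Bernstein.* De Gois and Kleinmann [10] obtain Frobenius norm bounds for general measurements. They use a vector Bernstein inequality, which they derive from the matrix Bernstein inequality with intrinsic dimension.

*Counting hits.* The most elementary route starts from Refs. [11, 12]. One conditions on the number of hits of each string, applies Hoeffding's inequality, averages over that number, and takes a union bound over strings. Combined with the Pauli expansion and the Clifford hit probability, this would also recover the orders in Ref. [3]. It leaves an extra factor $16^k$ inside the logarithm, and it does not give Theorem II.2.

The proof below bounds one exponential moment and applies Markov's inequality. It needs no bound on the range, no conditioning on hit counts and no union bound over strings, and it quotes no concentration theorem.

Its ingredients have precedents. The Pauli expansion is used in Refs. [3, 8], and the second moment $1/p_P$ appears in Ref. [15]. The scalar case of Lemma A.1 is Catoni's argument [13], with $\operatorname{arsinh}$ as the influence function. The constant $2$ for scalar shadow estimates is already in Ref. [14]. The hyperbolic cosine of a norm is the potential used by Pinelis [16], and averaging exponential moments of dependent variables by convexity goes back at least to Hoeffding [17]. Other multivariate versions of Catoni's estimator use matrix inequalities [18] or PAC-Bayesian bounds [19]. Our contribution is the combination: once each coordinate is scaled by its own root mean square, Eq. (2) turns the scalar argument into a proof of the entire tomography theorem.

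## V. Conclusion

We have proved both ShadowQPT theorems, with better bounds, from one elementary lemma. For reduced processes, the measurement ensemble enters only through the sum $\sum_{P\in\mathcal P_A}1/p_P$. The same proof therefore applies to any other Clifford ensemble whose hit probabilities are known, such as the pair-factorized ensembles used on near-term hardware.

## References

[1] I. L. Chuang and M. A. Nielsen, Prescription for experimental determination of the dynamics of a quantum black box, J. Mod. Opt. **44**, 2455 (1997).

[2] H.-Y. Huang, R. Kueng, and J. Preskill, Predicting many properties of a quantum system from very few measurements, Nat. Phys. **16**, 1050 (2020).

[3] R. Levy, D. Luo, and B. K. Clark, Classical shadows for quantum process tomography on near-term quantum computers, arXiv:2110.02965.

[4] J. Kunjummen, M. C. Tran, D. Carney, and J. M. Taylor, Shadow process tomography of quantum channels, Phys. Rev. A **107**, 042403 (2023).

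[5] Z. Liu and D. S. Wild, Efficiently learning global quantum channels with local tomography, arXiv:2603.07037.

[6] Z. Webb, The Clifford group forms a unitary 3-design, Quantum Inf. Comput. **16**, 1379 (2016); H. Zhu, Multiqubit Clifford groups are unitary 3-designs, Phys. Rev. A **96**, 062336 (2017).

[7] H.-Y. Huang, R. Kueng, G. Torlai, V. V. Albert, and J. Preskill, Provably efficient machine learning for quantum many-body problems, Science **377**, eabk3333 (2022).

[8] N. Yu, Sample efficient tomography via Pauli measurements, arXiv:2009.04610.

[9] J. Acharya, A. Dharmavarapu, Y. Liu, and N. Yu, Pauli measurements are not optimal for single-copy tomography, arXiv:2502.18170.

[10] C. de Gois and M. Kleinmann, User-friendly confidence regions for quantum state tomography, arXiv:2308.01851.

[11] T. J. Evans, R. Harper, and S. T. Flammia, Scalable Bayesian Hamiltonian learning, arXiv:1912.07636.

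[12] H.-Y. Huang, R. Kueng, and J. Preskill, Efficient estimation of Pauli observables by derandomization, arXiv:2103.07510.

[13] O. Catoni, Challenging the empirical mean and empirical variance: a deviation study, Ann. Inst. H. Poincaré Probab. Statist. **48**, 1148 (2012).

[14] L. Zambrano, Classical shadows for non-iid quantum sources, arXiv:2603.05137.

[15] K. Bu, D. E. Koh, R. J. Garcia, and A. Jaffe, Classical shadows with Pauli-invariant unitary ensembles, npj Quantum Inf. **10**, 6 (2024).

[16] I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces, Ann. Probab. **22**, 1679 (1994).

[17] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Am. Stat. Assoc. **58**, 13 (1963).

[18] S. Minsker, Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries, arXiv:1605.07129.

[19] O. Catoni and I. Giulini, Dimension-free PAC-Bayesian bounds for the estimation of the mean of a random vector, arXiv:1802.04308.

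[20] G. Cho and D. Kim, Shallow randomized measurement in noisy quantum devices, arXiv:2504.15698.

## Appendix A: Proof for Reduced Processes

We begin with a statement about random vectors.

**Lemma A.1.** *Let $\xi^{(1)},\dots,\xi^{(N)}$ be independent copies of a random vector $\xi\in\mathbb R^m$ with mean $\mu$. Suppose that $\mathbb E\,\xi_j^2\le s_j^2$ with $s_j>0$, and let $V=\sum_js_j^2$. For $\tau>0$ define*

$$
\hat\mu_j=\frac{s_j}{N\tau}\sum_{t=1}^N\operatorname{arsinh}\frac{\tau\,\xi_j^{(t)}}{s_j}.
$$

*Then $\Pr\big[\|\hat\mu-\mu\|_2\ge\tau\sqrt V\big]\le2e^{-N\tau^2/2}$.*

**Proof.** By Eq. (1) and $1+v\le e^v$,

$$
\mathbb E\,e^{\pm\operatorname{arsinh}(\tau\xi_j/s_j)}\le1\pm\frac{\tau\mu_j}{s_j}+\frac{\tau^2}2\le e^{\pm\tau\mu_j/s_j+\tau^2/2}.
$$

Multiplying over the $N$ independent samples shows that $z_j=N\tau(\hat\mu_j-\mu_j)/s_j$ satisfies $\mathbb E\cosh z_j\le e^{N\tau^2/2}$. The weights $s_j^2/V$ sum to one, so Eq. (2) gives

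$$
\mathbb E\cosh\frac{N\tau\|\hat\mu-\mu\|_2}{\sqrt V}
=\mathbb E\cosh\sqrt{\sum_j\frac{s_j^2}Vz_j^2}
\le\sum_j\frac{s_j^2}V\,\mathbb E\cosh z_j\le e^{N\tau^2/2}.
\tag{A1}
$$

When $\|\hat\mu-\mu\|_2\ge\tau\sqrt V$, the hyperbolic cosine on the left is at least $\frac12e^{N\tau^2}$. Markov's inequality finishes the proof. ∎

We now apply the lemma to the Pauli coefficients of $\rho_A$.

**Theorem A.2.** *Let $U$ be drawn from any distribution on Clifford unitaries with all $p_P>0$, and put $V_A=\sum_{P\in\mathcal P_A}1/p_P$. With probability at least $1-\delta$, the estimates in Eq. (3) satisfy*

$$
\|\hat\rho_A-\rho_A\|_1^2\le4^k\|\hat\rho_A-\rho_A\|_F^2\le\frac{2V_AL}N
\tag{A2}
$$

*for all $K$ sets $A$.*

**Proof.** If $U$ misses $P$, then $UPU^\dagger$ has a factor $X$ or $Y$, so its diagonal vanishes and $y_P=0$. If $U$ hits $P$, then $y_P=\pm1$, and its mean given $U$ is

$$
\sum_b\langle b|U\rho U^\dagger|b\rangle\langle b|UPU^\dagger|b\rangle=\operatorname{tr}(\rho P).
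$$

Hence $\xi_P=y_P/p_P$ satisfies

$$
\mathbb E\,\xi_P=\alpha_P,\qquad\mathbb E\,\xi_P^2=1/p_P.
\tag{A3}
$$

Apply Lemma A.1 to $(\xi_P)_{P\in\mathcal P_A}$ with $s_P=p_P^{-1/2}$ and $\tau^2=2L/N$. Its estimator is that of Eq. (3). The strings on $A$ are orthogonal and have squared Frobenius norm $4^k$. Thus, except with probability $2e^{-L}=\delta/K$,

$$
4^k\|\hat\rho_A-\rho_A\|_F^2=\sum_{P\in\mathcal P_A}(\hat\alpha_P-\alpha_P)^2\le\tau^2V_A.
$$

A union bound over the $K$ sets gives the second inequality in Eq. (A2). The first is Cauchy–Schwarz for the $4^k$ singular values of $\hat\rho_A-\rho_A$. ∎

**Proof of Theorem II.1.** It remains to compute $V_A$.

(i) A Pauli-6 measurement hits $P$ exactly when the chosen basis agrees with every nonidentity factor of $P$. If there are $w$ such factors, then $1/p_P=3^w$. Summing independently over the $2k$ qubits of $A$ gives

$$
V_A=(1+3\cdot3)^{2k}-1=100^k-1.
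$$

(ii) Every nonidentity string can be mapped to $\pm Z_1$ by a Clifford. Indeed, single-qubit gates turn its nonidentity factors into $Z$, CNOT gates replace $Z\otimes Z$ by $I\otimes Z$ until one factor is left, and a swap moves that factor to qubit 1. The Clifford group therefore acts transitively on the $D^2-1$ nonidentity strings, up to sign. For uniform $U$ and $P\ne I$, it follows that $UPU^\dagger$ is uniform among them. Exactly $D-1$ of them are diagonal, so $p_P=1/(D+1)$ and

$$
V_A=(16^k-1)(4^n+1).
$$

Substituting these two values into Eq. (A2) gives the three bounds. ∎

## Appendix B: Proof for Overlaps

Write $\psi_{U,b}=U^\dagger|b\rangle\langle b|U$. The measurement channel and the shadow norm [2] are

$$
\mathcal M(B)=\mathbb E_U\sum_b\operatorname{tr}(B\psi_{U,b})\,\psi_{U,b},
\qquad
\|B\|_{\rm shadow}^2=\max_\omega\,\mathbb E_U\sum_b\operatorname{tr}(\omega\psi_{U,b})\big[\operatorname{tr}\big(\psi_{U,b}\,\mathcal M^{-1}(B)\big)\big]^2,
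$$

where $\omega$ ranges over states. The second moment bounds below are due to Ref. [2], and we derive them directly. Part (ii) applies the Cauchy–Schwarz step of that paper to a single measurement. Part (iii) uses joint hit probabilities, a standard tool for Clifford ensembles (see, e.g., Ref. [20]).

**Proof of Theorem II.2.** It suffices to find, for each $O=O_i$, a function $\xi$ of one measurement with $\mathbb E\,\xi^2\le S$ whose mean is $\operatorname{tr}(\rho O)$ up to a known constant. Lemma A.1 with $m=1$, $s_1=\sqrt S$ and $\tau=\epsilon/\sqrt S$ then gives failure probability at most $2e^{-N\epsilon^2/(2S)}\le\delta/M$, and a union bound over $i$ concludes. If $S=0$, the values are known without measuring.

(i) *General ensembles.* Take $\xi=\operatorname{tr}(\psi_{U,b}\,\mathcal M^{-1}(O-c_iI))$. We have $\mathbb E\,\psi_{U,b}=\mathcal M(\rho)$, and $\mathcal M$ is self-adjoint for the trace inner product, so $\mathbb E\,\xi=\operatorname{tr}(\rho O)-c_i$. Choosing $\omega=\rho$ in the shadow norm gives $\mathbb E\,\xi^2\le\|O-c_iI\|_{\rm shadow}^2$.

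For the other two cases write $O=\sum_P\beta_PP$, so that $\sum_P\beta_P^2=\operatorname{tr}(O^2)/D\le\|O\|_\infty^2$.

(ii) *Single-qubit Cliffords.* Let $P$ run over all strings, including the identity, supported on the $k_i$ qubits where $O$ acts. Take $\xi=\sum_P\beta_Py_P/p_P$, which has mean $\operatorname{tr}(\rho O)$ by Eq. (A3). A string is hit exactly when each factor is either $I$ or the measured Pauli. Hence $\sum_{P\text{ hit}}1/p_P=(1+3)^{k_i}$ in every measurement, and Cauchy–Schwarz gives

$$
\xi^2\le4^{k_i}\sum_{P\text{ hit}}\frac{\beta_P^2}{p_P}.
$$

Taking expectations, $\mathbb E\,\xi^2\le4^{k_i}\sum_P\beta_P^2\le4^{k_i}\|O\|_\infty^2$.

(iii) *Global Cliffords.* Put $p=1/(D+1)$ and $O_0=O-\beta_II$. Take $\xi=p^{-1}\sum_{P\ne I}\beta_Py_P$, which has mean $\operatorname{tr}(\rho O)-\beta_I$.

Any ordered pair $(P,Q)$ of distinct commuting nonidentity strings can be mapped to $(Z_1,Z_2)$ by a Clifford, up to signs. First map $P$ to $Z_1$ as in Appendix A. The image of $Q$ then has first factor $I$ or $Z$ and is nontrivial on the other qubits, so a Clifford on those qubits turns it into $Z_2$ or $Z_1Z_2$. In the latter case apply a CNOT from qubit 1 to qubit 2, which fixes $Z_1$ and sends $Z_1Z_2$ to $Z_2$.

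A nonidentity string commutes with $D^2/2$ strings, including $I$ and itself. There are therefore $(D^2-1)(D^2/2-2)$ such pairs, of which $(D-1)(D-2)$ consist of diagonal strings. By transitivity, both members of a given pair are hit with probability

$$
q=\frac{(D-1)(D-2)}{(D^2-1)(D^2/2-2)}=\frac2{(D+1)(D+2)}.
$$

When both are hit, $y_Py_Q=\langle b|UPQU^\dagger|b\rangle$ has conditional mean $\operatorname{tr}(\rho PQ)$. Anticommuting strings are never hit together, and $\mathbb E\,y_P^2=p$. These three cases combine into

$$
\mathbb E\,y_Py_Q=\frac q2\operatorname{tr}\big(\rho(PQ+QP)\big)+(p-q)\,\mathbf 1[P=Q]\qquad(P,Q\ne I).
$$

Multiply by $\beta_P\beta_Q/p^2$ and sum. Since $p-q=qD/2$, we obtain

$$
\mathbb E\,\xi^2=\frac{D+1}{D+2}\Big(2\operatorname{tr}(\rho O_0^2)+\operatorname{tr}(O_0^2)\Big)\le3\operatorname{tr}(O_0^2)\le3\operatorname{tr}(O^2).\qquad∎
$$

## Appendix C: Comparison with the Sample Mean

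The experiments in Ref. [3] average the shadows directly, which amounts to using $\bar\alpha_P=\sum_ty_P^{(t)}/(Np_P)$. The same proof covers this estimator.

**Corollary C.1.** *Theorem II.1 holds with $\bar\alpha_P$ in place of $\hat\alpha_P$ if the prefactor $2$ in each bound on $N$ is replaced by $3$.*

**Proof.** Fix $A$. Let $\eta=2^k\epsilon$ for the Frobenius norm and $\eta=\epsilon$ for the trace norm. As in Theorem A.2, it suffices that $\|\bar\alpha-\alpha\|_2\le\eta$, with coordinates ranging over $\mathcal P_A$.

Put $\tau=2\eta/(3\sqrt{V_A})$. The product $V_Ap_P$ is at least $(100^k-1)/9^k$ for Pauli-6 measurements and equals $16^k-1$ for global Cliffords. Both exceed $4^k\ge\eta^2$, so $\tau^2\le p_P$. Hence $x=\tau y_P/\sqrt{p_P}$ always lies in $[-1,1]$, where

$$
e^{\pm x}\le1\pm x+(e-2)x^2\le1\pm x+\tfrac34x^2.
$$

Use this in place of Eq. (1) in the proof of Lemma A.1, with $x$ in place of $\operatorname{arsinh}x$. Equation (A1) then holds for the sample mean, with right side $e^{3N\tau^2/4}$. Markov's inequality gives

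$$
\Pr\big[\|\bar\alpha-\alpha\|_2\ge\eta\big]\le2e^{3N\tau^2/4-3N\tau^2/2}=2e^{-N\eta^2/(3V_A)}.
$$

This is at most $\delta/K$ once $N\ge3V_AL/\eta^2$, and a union bound over $A$ concludes. ∎

Since $3\cdot100^k\le\frac83\cdot144^k$ for $k\ge1$, these bounds still improve all three entries from Ref. [3] in the table of Section II.
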